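# Beyond Ordered Leader-First Follower Graphs: Bearing-only Control of Well-Spread Formations on Random Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection law for bearing-only formation control is known to converge almost globally on ordered leader-first follower (LFF) graphs, all of which are acyclic. We show that the same law converges on typical directed graphs. Consider targets with $n$ agents in dimension $d\ge3$ whose ratio of largest to smallest distance is $O(n^{1/d})$. On all but a vanishing fraction of the directed graphs with $n$ nodes, the agents converge exponentially from every initial configuration except the collapsed and the point-reflected copies of the target. This follows from a theorem, valid for $d\geq2$, on well-spread targets and random graphs that have edge probability $q\gg n^{-1/2}$ and no very short target edges. An explicit family of targets shows that the order $n^{-1/2}$ cannot be lowered. Ordered followers may be attached to these graphs, which gives a theorem containing the one for ordered LFF graphs. We also show that adding one backward edge to an ordered LFF graph can destroy almost global convergence.

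## I. INTRODUCTION

In bearing-only formation control (BOFC), a team of agents must reach a prescribed shape while each agent measures only the directions to its neighbors. For undirected sensing and infinitesimally bearing rigid targets, Zhao and Zelazo [1] solved the problem with a projection law. Sensing is often not reciprocal, however, and the invariants behind their proof are then lost.

Global results for directed sensing concern special graphs. Trinh et al. [2] treated LFF graphs, and Shi and Zelazo [3] extended their theorem to *ordered* LFF graphs, in which a follower may sense any two or more of its predecessors. Both proofs use a cascade structure. Formations on a single directed cycle were studied in [4]. Karimian and Tron [5] analyzed a gradient law on acyclic graphs and on cycles. Examples in [5], [6] show that graphs with cycles can have unstable modes. For distance-based control, Theran et al. [7] recently gave spectral conditions for local stability and treated acyclic extensions of stable subformations.

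At most a fraction $n!\,2^{-n(n-1)/2}$ of the directed graphs on $n$ nodes are acyclic. It is therefore natural to ask what the projection law does on a typical graph, which has no leader and many cycles. For Kuramoto oscillators on undirected random graphs, the analogous question was answered through the energy landscape [8]. That approach needs a gradient flow, and we know of no earlier answer for directed BOFC.

This paper makes three contributions, all for the unmodified law of [1]–[3].

1. We prove almost global exponential convergence, with high probability, on random directed graphs with edge probability $q\gg n^{-1/2}$ (Theorem 1). The target must be well spread, and very short target edges are excluded. For evenly spaced targets and $d\ge3$, no exclusion is needed at $q=1/2$, so almost every directed graph works. In the plane, each agent must ignore polylogarithmically many others (Corollary 1).
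2. We show that such a graph can take the place of the leader and the first follower (Theorem 2). The statement includes [3, Theorem 2], identifies the exceptional initial conditions, and does not assume that collisions are absent.
3. We show that the order $n^{-1/2}$ is sharp for our class of targets (Theorem 3). The same mechanism shows that a spanning LFF subgraph does not guarantee convergence (Proposition 2). Graphs of that kind were left for future work in [3, Section IV-C].

Section II reviews the control law. Section III proves the convergence results, Section IV constructs the counterexamples, and Section V concludes.

*Notations:* We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|y\|_\infty=\max_i\|y_i\|$ for $y\in(\mathbb R^d)^n$. For $0\ne y\in\mathbb R^d$, put $\hat y=y/\|y\|$ and $P_y=I-\hat y\hat y^T$, and set $P_0=0$. The all-ones vector is $\mathbf 1$. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

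## II. BEARING-ONLY FORMATION CONTROL

Fix $d\geq2$. A target $x=(x_1,\dots,x_n)$ consists of distinct points of $\mathbb R^d$. Since only its bearings matter, we take it to have centroid zero and diameter at most one. Put $d_{ij}=\|x_j-x_i\|$ and $\mathbf g_{ij}=(x_j-x_i)/d_{ij}$. Let $a_{ij}=1$ if agent $i$ senses agent $j$ in the graph $\mathcal G$, and $a_{ij}=0$ otherwise. The closed loop is

$$\dot p_i=F_i(p)=\sum_j a_{ij}f_{ij},\qquad f_{ij}=-P_{p_j-p_i}\,\mathbf g_{ij}.\tag{1}$$

Call $p$ *collision-free* if its points are distinct. As in [5], solutions are understood in the sense of Filippov [9]: almost everywhere, $\dot p$ is a convex combination of limits of $F$ along collision-free sequences tending to $p$. Solutions exist for all $t\geq0$ because $F$ is bounded, and they are classical while no two neighbors meet. An inequality that is affine in $\dot p$, with coefficients continuous in $p$, need only be checked for $\dot p=F(p)$ at collision-free points.

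Let $\mathcal K=\{sx+\mathbf 1\otimes z: s\in\mathbb R,\ z\in\mathbb R^d\}$. Let $\mathcal K_+$ and $\mathcal K_-$ be its parts with $s>0$ and $s\le0$, and let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$.

**Definition 1.** The pair $(\mathcal G,x)$ is *convergent* if every solution of (1) with $p(0)\notin\mathcal K_-$ converges exponentially to a point of $\mathcal K_+$. The constants may depend on the solution.

Every point of $\mathcal K_-$ is an equilibrium, so this $(d+1)$-dimensional exceptional set is as small as possible.

A *representation* of $p$ is an expression $p=s(x+e)+\mathbf 1\otimes z$ with $s\neq0$. Note that $f_{ij}(p)=f_{ij}(x+e)$. Given a representation, define

$$u_i=\min(\|e_i\|,1),\qquad \Psi=\sum_iu_i^2,\qquad \mathcal O=\{i:\|e_i\|>1\}.\tag{2}$$

Let $\tilde e$ be $e$ with the blocks indexed by $\mathcal O$ set to zero. Since $f_{ij}\perp p_j-p_i$,

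$$f_{ji}=-f_{ij},\qquad (e_j-e_i)^Tf_{ij}=(x_i-x_j)^Tf_{ij}=d_{ij}\|f_{ij}\|^2.\tag{3}$$

For nonzero $y,y'$, the norm $\|P_y-P_{y'}\|$ is the sine of their angle. Hence, for $y\ne0$,

$$\|P_y-P_{y'}\|\le \frac{\|y-y'\|}{\|y\|},\qquad \|f_{ij}\|\le\frac{u_i+u_j}{d_{ij}}.\tag{4}$$

### A. BOFC for Undirected Graphs

If $a_{ij}=a_{ji}$, then (3) gives

$$\sum_iF_i=0,\qquad p^TF=0,\qquad x^TF=\sum_{i<j}a_{ij}d_{ij}\|f_{ij}\|^2.\tag{5}$$

The centroid and the scale are thus conserved while $x^Tp$ increases. This is the mechanism of [1]. The identities also hold for symmetric real weights.

### B. BOFC for Directed Graphs

In an *ordered LFF graph*, node 1 has no outgoing edge and node 2 senses only node 1. Every other node senses at least two nodes, all of smaller index. Suppose that no agent is collinear in the target with two agents that it senses. Then [3, Theorem 2] states that (1) converges exponentially to the target bearings from almost all initial conditions. Collisions are assumed there not to occur.

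## III. BEYOND THE ORDERED LFF STRUCTURE

We first show that an approximate form of (5) suffices for convergence. We then verify it for random graphs, and finally attach ordered followers.

### A. A Convergence Criterion

For $w\in x+\mathcal K^\perp$, define

$$\ell(p)=\frac{w^Tp}{\|x\|},\qquad h(p)=\big(\ell(p)^2+\|\Pi p\|^2\big)^{1/2}.$$

**Lemma 1.** *Suppose that for some $w\in x+\mathcal K^\perp$ and $\kappa>0$, the derivatives along $F$ satisfy*

$$\dot\ell\ge\kappa\,(1-\ell^2/h^2),\qquad |\dot h|\le\dot\ell/2\tag{6}$$

*at every collision-free $p$. Then $(\mathcal G,x)$ is convergent.*

*Proof.* We have $\ell(sx+\mathbf 1\otimes z)=s\|x\|$, so $p\notin\mathcal K_-$ means that $h>0$ and $\ell>-h$. While $h>0$, (6) holds almost everywhere along a solution. Thus $h+\ell/2$ is nondecreasing and $h-\ell/2$ is nonincreasing. As $|\ell|\le h$, it follows that $h(0)/3\le h(t)\le3h(0)$ for all $t$. The ratio $\theta=\ell/h$ satisfies

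$$\dot\theta=\frac{\dot\ell-\theta\dot h}{h}\ge\frac{\dot\ell}{2h}\ge\frac{\kappa(1-\theta^2)}{6h(0)}.$$

Hence $\theta\to1$ and $\Pi p\to0$ exponentially, and eventually $\ell\ge h(0)/6$. By (4), $\dot p\to0$ exponentially. So $p$ converges exponentially, and its limit lies in $\mathcal K_+$. ∎

### B. BOFC with Random Graphs

We consider one deterministic target for each $n$, and a fixed constant $K\geq1$.

**Assumption 1.** The target is *well spread*: every ball of radius $t>0$ contains at most $K(1+nt^2)$ of its points.

**Assumption 2.** The pairs $(a_{ij},a_{ji})$, $i<j$, are independent, and $\mathbb Ea_{ij}=\mathbb Ea_{ji}=q_{ij}$. Here $q_{ij}=q$ if $d_{ij}\ge r$, and $q_{ij}=0$ otherwise. The parameters may depend on $n$, and satisfy

$$0<r\le\sigma:=\frac1{100K},\qquad qnr^2\ge\log^{20}n.$$

The variables $a_{ij}$ and $a_{ji}$ may depend on each other, as they do in a random tournament. We have not optimized the power of the logarithm.

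Both assumptions are in force through Theorem 1. We take $n$ large, and $c,C$ denote positive constants depending only on $d$ and $K$. Write

$$\Delta=qn,\qquad\lambda=\log n,\qquad\xi_{ij}=a_{ij}-q_{ij},\qquad b_{ij}=d_{ij}^{-2}.$$

Sums over pairs involve only pairs with $d_{ij}\ge r$, for which $b_{ij}\le\Delta\lambda^{-20}$.

The target points within distance $\sigma$ of a line are covered by $2/\sigma$ balls of radius $2\sigma$. Consequently,

$$\text{at most } n/10\text{ target points lie within distance }\sigma\text{ of any line.}\tag{7}$$

In particular, $cn\le\|x\|^2\le n$. Summing over dyadic shells gives $\sum_jb_{ij}\le Cn\lambda$.

We use Bernstein's inequality in the following form [10, Theorem 1.6]. Let $Z_k$ be independent centered $m_1\times m_2$ matrices with $\|Z_k\|\le\beta$. If $\sum\mathbb EZ_kZ_k^T$ and $\sum\mathbb EZ_k^TZ_k$ have norm at most $v$, then

$$\mathbb P\Big(\big\|\textstyle\sum Z_k\big\|\ge t\Big)\le(m_1+m_2)\exp\Big(-\frac{t^2}{2v+2\beta t/3}\Big).$$

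The scalar case shows that whp all in-degrees and out-degrees are at most $2\Delta$, and

$$\sum_j(a_{ij}+a_{ji}+q_{ij})b_{ij}\le C\Delta\lambda\quad\text{for all }i.\tag{8}$$

The mean field $\bar F=\mathbb EF$ has symmetric weights, so it satisfies (5). Put

$$D=x^T\bar F=\sum_{i<j}q_{ij}d_{ij}\|f_{ij}\|^2.$$

Our first task is to bound $D$ from below. We propagate errors through triangles, as is done for location recovery in [11]. The next lemma holds for any target.

**Lemma 2.** *Suppose that the angle between $\mathbf g_{ij}$ and $\mathbf g_{ik}$ has sine at least $\tau>0$. In every representation of a collision-free $p$,*

$$\tau u_i\le2\,(u_j+u_k+\|f_{ij}\|+\|f_{ik}\|).$$

*Proof.* We may assume that $u_j,u_k<1$ and $\|f_{ij}\|+\|f_{ik}\|<\tau/2$. The matrix $P=P_{p_j-p_i}$ annihilates $d_{ij}\mathbf g_{ij}+e_j-e_i$, so $\|Pe_i\|\le u_j+\|f_{ij}\|$. Also $\|P-P_{\mathbf g_{ij}}\|=\|f_{ij}\|$. The same holds for $k$, and therefore

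$$\tau\|e_i\|\le\|P_{\mathbf g_{ij}}e_i\|+\|P_{\mathbf g_{ik}}e_i\|\le u_j+u_k+\|f_{ij}\|+\|f_{ik}\|+\tfrac\tau2\|e_i\|.\qquad∎$$

Let $\rho(p)=\min_z\|p-\mathbf 1\otimes z\|$.

**Lemma 3.** *Every collision-free $p$ has a representation with*

$$\Delta\Psi\le CD,\qquad |s|(\sqrt n+\|e\|)\le C\rho(p).\tag{9}$$

*Proof.* Put $E_i=\sum_{j:d_{ij}\ge\sigma}\|f_{ij}\|^2$ and $E=\sum_iE_i$. Then $D\ge q\sigma E/2$, so for the first bound it suffices to obtain $\Psi\le CE/n$.

By (7) and averaging, some pair, which we label $(1,2)$, satisfies

$$d_{12}\ge\sigma,\qquad E_1+E_2+n\|f_{12}\|^2\le4E/n.$$

Choose $|s|=\|p_2-p_1\|/d_{12}$, with the sign for which $\mathbf g_{12}^T(p_2-p_1)/s\ge0$. Choose $z$ so that $e_1=0$. Then $\|e_2\|\le\sqrt2\|f_{12}\|$.

Call a target triangle *fat* if some side and the corresponding height are at least $\sigma$. All its sides are then at least $\sigma$, and all its angles have sine at least $\sigma^2$. Let $U$ be the set of $i$ for which $x_1x_2x_i$ is fat. By (7), $|U|\ge0.9n$, and Lemma 2 gives $\sum_{i\in U}u_i^2\le CE/n$.

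For an arbitrary $i$, (7) provides at least $(0.8n)^2$ pairs $(j,k)\in U^2$ with $x_ix_jx_k$ fat. Averaging the squared inequality of Lemma 2 over them yields

$$u_i^2\le\frac Cn\Big(\sum_{j\in U}u_j^2+E_i\Big).$$

Summing over $i$ gives $\Psi\le CE/n$.

For the second bound, suppose first that $\Psi\ge\sigma^2n/160$. Then $E\ge cn^2$, so the first bound holds in every representation. Take $z$ to be the centroid of $p$ and $s=\rho(p)/\sqrt n$. Then $\|e\|\le2\sqrt n$, as required.

Otherwise, at least $0.9n$ indices have $\|e_i\|\le\sigma/4$. Let $m$ be the centroid of $x+e$, and put $\rho'=\rho(x+e)=\rho(p)/|s|$. By (7), at least $0.8n$ of these indices have $\|x_i-m\|>\sigma$, so $\rho'\ge c\sqrt n$. One of them has $\|x_i+e_i-m\|\le2\rho'/\sqrt n$, so $\|m\|\le2+2\rho'/\sqrt n$. Hence $\|e\|\le\|x\|+\rho'+\sqrt n\|m\|\le C\rho'$. ∎

The Jacobian of $F$ at $x$ is $-L$, where

$$(Ly)_i=\sum_ja_{ij}Q_{ij}(y_i-y_j),\qquad Q_{ij}=P_{\mathbf g_{ij}}/d_{ij}.$$

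Both $L$ and the symmetric matrix $\bar L=\mathbb EL$ annihilate $\mathcal K$. Apply Lemma 3 to $p=x+ty$, with $y\in\mathcal K^\perp$ and $t\downarrow0$. Here $D=t^2y^T\bar Ly+O(t^3)$, so $e\to0$ and $|s|\to1$. Since $t\|y\|=\|\Pi p\|\le|s|\|e\|$, we obtain

$$y^T\bar Ly\ge c\Delta\|y\|^2\qquad(y\in\mathcal K^\perp).\tag{10}$$

The choice $w=x$ fails in Lemma 1 whenever $L^Tx\ne0$, because $x^TF$ then changes sign near the target. We use a left null vector of $L$ instead. Its blocks are controlled by a leave-one-out argument, adapted from the analysis of stationary distributions in [12].

**Lemma 4.** *Whp, $\|L-\bar L\|\le C\lambda\sqrt\Delta$, and there is $w\in x+\mathcal K^\perp$ with $L^Tw=0$ and $\|w-x\|_\infty\le C\lambda^{-8}$.*

*Proof.* Write $L-\bar L=\sum Z_{ij}$, with one independent term for each unordered pair. The matrix $Z_{ij}$ is supported on the block rows and columns $i,j$, and $\|Z_{ij}\|\le2(|\xi_{ij}|+|\xi_{ji}|)/d_{ij}$. Bernstein's inequality applies with $v=C\Delta\lambda$ and $\beta=4/r$, and gives the first claim.

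Let $L^{(m)}$ be obtained from $L$ by replacing $a_{mj}$ and $a_{jm}$ with $q_{mj}$ for all $j$. Whp the same bound holds for every $L^{(m)}-\bar L$.

Let $A$ be $L$ or one of the $L^{(m)}$. Since $A\mathcal K=0$, the range of $A^T$ lies in $\mathcal K^\perp$. By (10), $A^T$ is invertible on $\mathcal K^\perp$, with inverse of norm at most $C/\Delta$. So $A^T$ has a unique null vector in $x+\mathcal K^\perp$, denoted by $w$ or $w^{(m)}$. Its distance from $x$ is at most $C\|(A-\bar L)^Tx\|/\Delta\le C\lambda\sqrt{n/\Delta}$.

Put $\eta=w^{(m)}-x$. Block row $m$ of $(L^{(m)})^T$ equals that of $\bar L$, so

$$\Big(\sum_jq_{mj}Q_{mj}\Big)\eta_m=\sum_jq_{mj}Q_{mj}\eta_j.$$

By (7), the matrix on the left is at least $0.9\sigma^2\Delta I$. The Cauchy–Schwarz inequality gives

$$\|\eta_m\|\le Cn^{-1}\sqrt{n\lambda}\,\|\eta\|\le C\lambda^{3/2}\Delta^{-1/2}\le C\lambda^{-8}.$$

Next, $L^T(w^{(m)}-w)=\sum_jZ_{mj}^Tw^{(m)}$. Conditionally on the pairs not containing $m$, these summands are independent and centered. By Bernstein's inequality, whp their sum has norm at most $C\lambda\sqrt\Delta\|w^{(m)}\|_\infty$ for every $m$. Thus $\|w^{(m)}-w\|\le C\lambda^{-9}\|w^{(m)}\|_\infty$, and in particular $\|w^{(m)}\|_\infty\le2\|w\|_\infty$.

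Together these bounds give $\|w-x\|_\infty\le C\lambda^{-8}(1+\|w\|_\infty)$. Since $\|x\|_\infty\le1$, the claim follows. ∎

The initial configuration may depend on the graph, so the remaining estimates must be uniform in $e$. Call a deterministic family of real functions $\phi_{ij}(e_i,e_j)$ *tame* if their graphs are Boolean combinations of polynomial inequalities whose number and degrees are bounded independently of $i,j,n$. The coefficients are unrestricted.

The entries of $f_{ij}$ are tame. By the Tarski–Seidenberg theorem, so is any function built from them and from $e_i,e_j$ by boundedly many arithmetic operations, norms and case distinctions. We apply the next two lemmas to a fixed finite number of such families.

**Lemma 5.** *Let $\phi_{ij}$ be tame. Whp the following bounds hold for all $e$, all node sets $S$ and all $i$.*

*i) If $|\phi_{ij}|\le Cb_{ij}$, then $\big|\sum_{i,j\in S}\xi_{ij}\phi_{ij}\big|\le C\Delta\lambda^{-9}|S|$.*

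*ii) If also $\phi_{ij}$ depends only on $e_i$, then $\big|\sum_j\xi_{ij}\phi_{ij}\big|+\big|\sum_j\xi_{ji}\phi_{ij}\big|\le C\Delta\lambda^{-9}$.*

*iii) If $|\phi_{ij}|\le C$ and $q\sqrt n\to\infty$, then $\big|\sum_{i,j\in S}\xi_{ij}\phi_{ij}\big|\le o(q\sqrt n)|S|^{3/2}$.*

*Proof.* Round each $\phi_{ij}$ toward zero to a multiple of $n^{-2}$. This changes each sum by at most one. For fixed $S$, the rounded array is determined by the signs of $n^{O(1)}$ polynomials of bounded degree in $d|S|$ variables. For $N\ge m\ge2$, any $N$ polynomials of degree at most $k$ in $m$ variables have at most $(50kN/m)^m$ sign patterns [13, Theorem 6.2.1]. So there are at most $n^{C|S|}$ choices of a set of size $|S|$ together with an array. It suffices to treat each choice with failure probability $n^{-C'|S|}$, for a large constant $C'$.

In i), the variance is at most $C|S|\cdot\Delta\lambda\cdot\Delta\lambda^{-20}$, and the summands are at most $C\Delta\lambda^{-20}$. Bernstein's inequality gives the claim. In ii), there are $n^{O(1)}$ arrays, and the same computation applies with $|S|$ replaced by one.

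In iii), the variable $a_{ij}\phi_{ij}+a_{ji}\phi_{ji}$ is bounded and is nonzero with probability at most $2q$. Its squared subgaussian norm is therefore at most $C/\log(1+1/q)$, and the same holds after centering. Hoeffding's inequality for subgaussian variables bounds the probability of a deviation $t$ by $2\exp(-ct^2\log(1+1/q)/|S|^2)$. We may thus take

$$t=C|S|^{3/2}\sqrt{\lambda/\log(1+1/q)}.$$

The square root is at most $2$ when $q\le n^{-1/4}$, and at most $2\sqrt\lambda$ otherwise. In both cases it is $o(q\sqrt n)$. ∎

We now pass from sets to error vectors by a level-set decomposition, in the spirit of [14]. Put $\epsilon=\lambda^{-2}$ and

$$J_i=\{j:\|x_i+e_i-x_j\|\le\epsilon u_i\}.$$

**Lemma 6.** *Let $\chi_{ij}(e_i,e_j)$ be tame, and suppose that*

*a) $|\chi_{ij}|\le Cb_{ij}\max(u_i,u_j)^2$;*

*b) if $u_j<\epsilon^2u_i$ and $j\notin J_i$, then replacing $e_j$ by $0$ changes each of $\chi_{ij}$ and $\chi_{ji}$ by at most $C\epsilon b_{ij}u_i^2$.*

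*Then whp $\big|\sum_{i,j}\xi_{ij}\chi_{ij}\big|\le C\Delta\Psi/\lambda$ for all $e$.*

*Proof.* Write $\chi_{ij}=\chi_{ij}(e_i,0)+\chi_{ij}(0,e_j)+m_{ij}$. Apply Lemma 5 ii) to $\chi_{ij}(e_i,0)/u_i^2$ and to $\chi_{ji}(0,e_i)/u_i^2$, with $0/0=0$. The first two terms then contribute at most $C\Delta\lambda^{-9}\Psi$. Note that $m_{ij}=0$ if $u_iu_j=0$.

For pairs with $\min(u_i,u_j)\ge\epsilon^2\max(u_i,u_j)>0$, put $\phi_{ij}=\epsilon^4m_{ij}/\min(u_i,u_j)^2$. Put $\phi_{ij}=0$ for the other pairs, and let $S_t=\{i:u_i^2>t\}$. By Lemma 5 i), the former pairs contribute

$$\epsilon^{-4}\Big|\int_0^1\sum_{i,j\in S_t}\xi_{ij}\phi_{ij}\,dt\Big|\le C\lambda^8\Delta\lambda^{-9}\int_0^1|S_t|\,dt=C\Delta\Psi/\lambda.$$

For pairs with $u_j<\epsilon^2u_i$, the hypotheses give

$$|m_{ij}|+|m_{ji}|\le Cb_{ij}u_i^2\,(\epsilon+1_{j\in J_i}).$$

By (8), the $\epsilon$ term contributes at most $C\Delta\Psi/\lambda$. If $j\in J_i$, then $d_{ij}\ge u_i/2$, so Assumption 1 gives

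$$\sum_{j\in J_i}q_{ij}b_{ij}\le qK(1+n\epsilon^2u_i^2)\min(r^{-2},4u_i^{-2})\le C\Delta\epsilon^2.$$

By Lemma 5 ii), the same bound holds with $a_{ij}$ or $a_{ji}$ in place of $q_{ij}$. The indicator term therefore contributes at most $C\Delta\epsilon^2\Psi$. ∎

Define the remainder $R_{ij}=f_{ij}-Q_{ij}(\tilde e_j-\tilde e_i)$, so that

$$F_i=-(L\tilde e)_i+\sum_ja_{ij}R_{ij}.\tag{11}$$

**Proposition 1.** *Whp, for every $p$ and every representation of it,*

$$|w^TF-D|\le C\Delta\Psi/\lambda.\tag{12}$$

*If $q\sqrt n\to\infty$, then also, uniformly and with $M=1+\|e\|/\sqrt n$,*

$$|(\Pi p)^T(F-\bar F)|\le o(1)\,|s|M\Delta\Psi.\tag{13}$$

*Proof.* We first show that Lemma 6 applies to two kinds of function:

- $y_i^TR_{ij}$, where $y$ is $x$ or the unit translation $\mathbf 1\otimes z$ along a coordinate axis;
- $e_i^Tf_{ij}$, set to zero when $i$ and $j$ both lie in $\mathcal O$.

Let $u=\max(u_i,u_j)$. In the situation of b), let $\delta f$ and $\delta R$ be the changes in $f_{ij}$ and $R_{ij}$. The map $v\mapsto-P_v\mathbf g_{ij}$ vanishes at $x_j-x_i$ and has derivative $Q_{ij}$ there. Within distance $d_{ij}/2$ of that point, its second derivative is at most $Cb_{ij}$. If $u\le d_{ij}/4$, Taylor's theorem and (4) therefore give

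$$\|R_{ij}\|\le Cb_{ij}u^2,\qquad\|\delta R\|\le C\epsilon b_{ij}u^2,\qquad\|\delta f\|\le C\epsilon u/d_{ij}.\tag{14}$$

If $u>d_{ij}/4$, then (4) gives $\|R_{ij}\|\le4u/d_{ij}$. As $j\notin J_i$, it also gives $\|\delta f\|\le\epsilon$, whence $\|\delta R\|\le5\epsilon u/d_{ij}$. So (14) holds again. Since $R_{ji}=-R_{ij}$, this settles the first kind.

For the second kind, (3) gives $e_i^Tf_{ij}=e_j^Tf_{ij}-d_{ij}\|f_{ij}\|^2$. Hence

$$|e_i^Tf_{ij}|\le\min(\|e_i\|,\|e_j\|)\|f_{ij}\|+d_{ij}\|f_{ij}\|^2,\tag{15}$$

and a) follows from (4). In the situation of b), we have $|e_j^Tf_{ij}|\le2\epsilon^2u^2/d_{ij}$, and by (14) the term $d_{ij}\|f_{ij}\|^2$ changes by at most $C\epsilon u^2/d_{ij}$. This proves b).

To prove (12), use $L^Tw=0$ and $\bar Lx=0$ in (11) and in its mean. This gives

$$w^TF-D=\sum_{i,j}\xi_{ij}x_i^TR_{ij}+\sum_{i,j}a_{ij}(w_i-x_i)^TR_{ij}.$$

Lemma 6 bounds the first sum. By Lemma 4, (8) and (14), the second is at most $C\lambda^{-7}\Delta\Psi$.

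To prove (13), write $\Pi p=s(e-y)$, where $y$ is the orthogonal projection of $e$ onto $\mathcal K$. The vector $x$ and the unit translations form an orthogonal basis of $\mathcal K$. Their norms are at least $c\sqrt n$, and their blocks have norm at most one. So the coefficients of $y$ in this basis are at most $CM$. Using $|\mathcal O|\le\Psi$, we also get

$$\|y\|\le Cn^{-1/2}\sum_i\|e_i\|\le CM\sqrt\Psi.$$

By Lemmas 4 and 6,

$$|y^T(F-\bar F)|\le\Big|\sum_{i,j}\xi_{ij}y_i^TR_{ij}\Big|+\|y\|\|L-\bar L\|\|\tilde e\|\le CM\Delta\Psi/\lambda.$$

It remains to bound $e^T(F-\bar F)=\sum\xi_{ij}e_i^Tf_{ij}$. Lemma 6 handles the pairs not contained in $\mathcal O$. On the other pairs, $\phi_{ij}=e_i^Tf_{ij}/\min(\|e_i\|,\|e_j\|)$ has modulus at most $2$ by (15). Extend it by zero, and integrate Lemma 5 iii) over the sets $S_t=\{i\in\mathcal O:\|e_i\|>t\}$. These pairs contribute at most

$$o(q\sqrt n)\sqrt{|\mathcal O|}\sum_{i\in\mathcal O}\|e_i\|\le o(q\sqrt n)\Psi\|e\|\le o(1)M\Delta\Psi.\qquad∎$$

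**Theorem 1.** *Let $d\ge2$, let Assumptions 1 and 2 hold, and let $q\sqrt n\to\infty$. Then whp $(\mathcal G,x)$ is convergent.*

*Proof.* Let $p$ be collision-free, and use the representation from Lemma 3. By (9) and (12),

$$\dot\ell=(1+o(1))\,D/\|x\|\ge c\Delta\Psi/\sqrt n.$$

Since $w-x\in\mathcal K^\perp$ and $\|w-x\|=o(\sqrt n)$, we have $x^Tp/\|x\|=\ell+o(h)$. Hence $\rho(p)\le2h$, and (9) gives $|s|M\le Ch/\sqrt n$.

If $\Psi<1$, then $1-\ell^2/h^2=\|\Pi p\|^2/h^2\le s^2\Psi/h^2\le\Psi$. If $\Psi\ge1$, then trivially $1-\ell^2/h^2\le\Psi$. This proves the first inequality in (6).

The identities (5) for $\bar F$ give $(\Pi p)^T\bar F=-(x^Tp)D/\|x\|^2$. Together with (13), this yields

$$h\dot h=\ell\dot\ell-\frac{x^Tp}{\|x\|}\cdot\frac D{\|x\|}+(\Pi p)^T(F-\bar F)=o(1)\,h\dot\ell,$$

uniformly in $p$. So the second inequality in (6) holds for large $n$, and Lemma 1 applies. ∎

**Corollary 1.** *Fix $d$ and $\alpha>0$, and consider targets with $\min d_{ij}\ge\alpha n^{-1/d}\max d_{ij}$.*

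*i) If $d\ge3$, then $(\mathcal G,x)$ is convergent for a fraction $1-o(1)$ of all directed graphs on $n$ nodes, and for a fraction $1-o(1)$ of all tournaments.*

*ii) If $d=2$, the same holds after deleting the edges of target length less than $2n^{-1/2}\log^{10}n\,\max d_{ij}$. Each agent loses $O(\log^{20}n)$ edges.*

*Proof.* Scale the diameter to one. By comparing volumes, a ball of radius $t\le1$ contains at most $(1+2tn^{1/d}/\alpha)^d$ target points. So Assumption 1 holds with $K=K(d,\alpha)$. Both uniform distributions have $q=1/2$. In i), take $r=\alpha n^{-1/d}$, which excludes no pair. In ii), take $r=2n^{-1/2}\log^{10}n$. ∎

### C. BOFC with Ordered Extensions

**Definition 2.** A formation is an *ordered extension* of a *core* $(\mathcal G,x)$ if it is obtained by adding agents one at a time, at new target points. Each new agent senses only earlier agents, and two of its target bearings are not parallel. No outgoing edges are added to earlier agents.

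**Theorem 2.** *Every ordered extension of a convergent core has the following property. Each solution whose core does not start in $\mathcal K_-$ converges exponentially to a translated and positively scaled copy of the whole target. This applies*

*i) when the core is the single edge $2\to1$;*

*ii) whp, and simultaneously for all extensions, when the core is as in Theorem 1.*

*Proof.* The core evolves independently of the added agents, so it converges exponentially. Normalize the whole target as in Section II, and represent $p(t)$ with the constants $s>0$ and $z$ of this limit. Then $e_j\to0$ exponentially for every core agent $j$.

For an added agent $i$, we use the Lyapunov function of [3]. By (3) and Lemma 2,

$$\frac s2\frac{d}{dt}\|e_i\|^2=\sum_ja_{ij}\big(e_j^Tf_{ij}-d_{ij}\|f_{ij}\|^2\big)\le-c\,u_i^2+C\sum_{j<i}\|e_j\|$$

at collision-free points, with $c,C$ now depending on the formation. The resulting inequality holds along all solutions. By induction, the last sum decays exponentially. Hence $e_i$ is bounded, so $u_i\ge c'\|e_i\|$ along the solution, and $e_i\to0$ exponentially.

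Case ii) now follows from Theorem 1. In case i), take $w=x$ and $y=p_1-p_2$. Then $\dot y=P_y\mathbf g_{21}$, $h=\|y\|/\sqrt2$ and $\ell=\mathbf g_{21}^Ty/\sqrt2$. Thus $\dot h=0$ and $\dot\ell=(1-\ell^2/h^2)/\sqrt2$, and Lemma 1 applies. ∎

Case i) contains [3, Theorem 2].

## IV. EXAMPLES OF NON-CONVERGENCE

The hypothesis $q\sqrt n\to\infty$ was used only for edges between agents far from their places. We now show that three such agents can chase each other to infinity.

Identify the first coordinate plane of $\mathbb R^d$ with $\mathbb C$. Fix $\psi\in(0,\pi/6]$, and put

$$\omega=e^{2\pi\mathrm i/3},\qquad v_k=\omega^ke^{-\mathrm i\psi},\qquad\kappa=\tfrac18\sin\psi,$$

with $k$ taken modulo $3$.

**Lemma 7.** *Let $\delta>0$ be small enough in terms of $\psi$. Suppose that, on some time interval,*

$$\dot y_k=P_{y_k}V_k-P_{y_{k+1}-y_k}\gamma_k+\nu_k(t),\qquad\|\nu_k\|\le\kappa.\tag{16}$$

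*Assume that $\|V_k\|\ge20/\delta^2$, that $\|\hat V_k-v_k\|\le\delta/4$, and that $\gamma_k$ is a unit vector within $\delta$ of $\omega^ke^{5\pi\mathrm i/6}$. If the inequalities $\|\hat y_k-v_k\|<\delta$ hold initially, they persist. Moreover, $\min_k\|y_k\|$ grows at rate at least $\kappa$, and $\max_k\|P_{y_{k+1}-y_k}\gamma_k\|\ge2\kappa$.*

*Proof.* When $\|\hat y_k-v_k\|=\delta$, we have $\|P_{y_k}v_k\|\ge\delta/2$. Therefore

$$\|y_k\|\,\tfrac d{dt}(v_k^T\hat y_k)\ge\|V_k\|\delta^2/8-1-\kappa>0,$$

so the directions cannot leave their caps.

Let $k$ minimize $\|y_k\|$, and consider first the limiting case $\delta=0$. Rotate so that $v_k=1$. Then $y_{k+1}-y_k$ has argument $\varphi\in(2\pi/3,5\pi/6]$, and $\gamma_k$ has argument $5\pi/6+\psi$. Hence

$$-\hat y_k^TP_{y_{k+1}-y_k}\gamma_k=\sin\varphi\,\sin(5\pi/6+\psi-\varphi)\ge4\kappa.$$

For $\delta>0$, this quantity changes by $O(\delta)$, by (4) and $\|y_{k+1}-y_k\|\ge\|y_{k+1}\|$. It is therefore at least $2\kappa$, which gives both remaining claims. ∎

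### A. Sharpness of the Edge Probability

**Theorem 3.** *For each $d\ge2$, there are targets satisfying Assumption 1 and a constant $r\in(0,\sigma]$ with the following property. Let Assumption 2 hold with all edges independent, and let $q\sqrt n\to0$. Then whp $\mathcal K_+$ is locally exponentially attracting, but the bearing error stays bounded away from zero for a nonempty open set of initial conditions.*

*Proof.* The Jacobian at a point of $\mathcal K_+$ is $-L/s$. So local attraction follows from (10) and Lemma 4.

*The target.* Take six balls of a small fixed radius $r_0$, centered at the points $\omega^k/3$ and $\omega^ke^{\mathrm i\pi/6}/3$. Let $\mu$ be the uniform probability measure on their union. Choose a cubic lattice with $n+o(n)\ge n$ points in the union, and keep $n$ of them. These points satisfy Assumption 1, and centering moves them by $o(1)$. Put $r=\min(r_0,\sigma)$, and define the continuous function

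$$v(y)=\int_{\|y-y'\|\ge r}\frac{y-y'}{\|y-y'\|}\,d\mu(y').$$

By symmetry, $v(\omega^k/3)=\omega^kv(1/3)\in\mathbb C$, and the ball around $1/3$ contributes nothing to $v(1/3)$. For $0<\theta<2\pi$, the unit vector from $e^{\mathrm i\theta}$ to $1$ is $e^{\mathrm i(\theta-\pi)/2}$. It follows that

$$6v(1/3)\to\sqrt3+2e^{-\mathrm i\pi/12}\qquad(r_0\to0).$$

Fix $r_0$ so that $v(1/3)$ has argument $-\psi$ with $\psi\in(0,\pi/6]$. Let $\delta$ be a small constant. The constants $c,C$ below do not depend on $\delta$.

*The triangle.* Take small fixed neighborhoods of the three points $\omega^k/3$. The number of directed triangles $i_0\to i_1\to i_2\to i_0$ with $x_{i_k}$ in the $k$th neighborhood has mean of order $\Delta^3$. Its variance divided by its squared mean is $O(\Delta^{-3}+(n\Delta)^{-1})$. The expected number of these triangles that have a reverse edge is $O(q\Delta^3)$. So whp there is one with no reverse edge.

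Let $\mathcal B$ be the set of the other agents, and put

$$V_k=-\sum_{j\in\mathcal B}a_{i_kj}\mathbf g_{i_kj},\qquad\gamma_k=\mathbf g_{i_ki_{k+1}}.$$

Bernstein's inequality, applied at all nodes, gives $V_k=\Delta(v(x_{i_k})+o(1))$ whp. If the neighborhoods are small enough, $V_k$ and $\gamma_k$ satisfy the hypotheses of Lemma 7.

*An invariant set.* Let $sx_j+z$ be the least-squares fit to the positions $p_j$, $j\in\mathcal B$, and let $N$ be the norm of its residual. Put $y_k=p_{i_k}-z$ and

$$T=\frac1{\|x\|^2}\sum_{j\in\mathcal B}w_j^T(p_j-z)=\frac1{\|x\|^2}\Big(w^Tp-\sum_kw_{i_k}^Ty_k\Big).$$

Then $T=s(1+O(1/n))+O(N/\sqrt n)$. Let $\Omega$ be the nonempty open set where

$$T>0,\qquad N<\delta T,\qquad\Delta T<\delta\min_k\|y_k\|,\qquad\max_k\|\hat y_k-v_k\|<\delta.$$

Consider a point of its closure with $T>0$, represented with the above $s$ and $z$. There $s=(1+o(1))T$ and $\mathcal O=\{i_0,i_1,i_2\}$. Also $\tilde e\in\mathcal K^\perp$, $\|\tilde e\|=N/s\le2\delta$, and $\Psi\le4$. For small $\delta$, no two neighbors coincide.

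Since $r$ is constant, (4) and the degree bounds give $\|F\|\le C\Delta$ and $D\le C\Delta$. Hence $\|\dot z\|\le C\Delta/\sqrt n=o(1)$. By (4), the vectors $y_k$ obey (16) with

$$\|\nu_k\|\le C\Delta s/\|y_k\|+\|\dot z\|\le C\delta+o(1)\le\kappa.$$

In particular, $\|\dot y_k\|\le C\delta\Delta$.

If $j\in\mathcal B$ and $x_j$ is farther than $\sigma$ from the line $x_{i_0}+\mathbb Ry_0$, then $\|f_{i_0j}\|\ge\sigma/2$. So (7) gives $D\ge c\Delta$. By (12), for small $\delta$,

$$0<\dot T\le C\Delta/n.$$

Finally, (11), (14) and the degree bounds give

$$N\dot N/s=\tilde e^TF\le-c\Delta\|\tilde e\|^2+C\Delta\|\tilde e\|^3+C\sqrt\Delta\|\tilde e\|.$$

The last term accounts for the at most $6\Delta$ edges into the triangle. The right side is negative when $N=\delta T$.

Thus the first two inequalities defining $\Omega$ persist. The fourth persists by Lemma 7. So does the third, because $\Delta\dot T\le Cq^2n=o(1)$ while $\min_k\|y_k\|$ grows at rate at least $\kappa$. Hence $\Omega$ is forward invariant, and $\max_k\|f_{i_ki_{k+1}}\|\ge2\kappa$ at all times. ∎

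### B. An Ordered LFF Graph with One Backward Edge

**Proposition 2.** *For each $d\geq2$, there is an ordered LFF formation, with no three target points collinear, that has the following property. After one backward edge is added, the bearing error stays bounded away from zero for a nonempty open set of initial conditions.*

*Proof.* Take $\psi=\pi/6$, take $\delta$ as in Lemma 7, and let $m\ge40/\delta^2$. Start with an ordered LFF formation consisting of three groups of $m$ agents. Place the targets of group $k$ in general position very close to $\omega^k-v_k$.

Add agents $i_2,i_1,i_0$, in this order, with $x_{i_k}=\omega^k$. Let $i_k$ sense group $k$ and agent $i_{k+1}$. Only the edge $i_2\to i_0$ is backward.

The first $3m$ agents do not sense the new ones. If they start near their targets, the estimates in the proof of Theorem 2 keep them in a fixed ball. Then $y_k=p_{i_k}$ obeys the differential equation in (16), with $V_k$ arbitrarily close to $mv_k$, with $\gamma_k=\omega^ke^{5\pi\mathrm i/6}$, and with $\|\nu_k\|\le C/\|y_k\|$. If the three new agents start far enough away, in directions within $\delta$ of the $v_k$, Lemma 7 applies for all time. ∎

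## V. CONCLUSION

The projection law does not need a leader or an ordering of the agents. For well-spread targets, it converges almost globally with high probability on random directed graphs without very short edges, once the mean degree is much larger than $\sqrt n$. Below that order, a directed triangle can escape even though the target is locally attracting.

These results are asymptotic, and the proofs give no practical bound on the required number of agents. We also do not know whether Corollary 1 holds in the plane without deleting the shortest edges.
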